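\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Estimation of Hitting Time and Hitting Probability by Last Exits for Elitist Evolutionary Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hitting time of an elitist evolutionary algorithm can be bounded in terms of the probabilities of hitting its fitness levels. He, Chong and Yao showed that these probabilities can in turn be bounded by checking a drift condition. Their proof uses first-step equations, an extremal state in every level and an induction over the levels, and it is run once for each direction. This paper gives a simpler proof of both results at full strength. A run is decomposed according to the steps at which it leaves the levels. Since no level is left twice, the probability of such a step is found by adding the probabilities of disjoint events. The time bounds follow immediately. One telescoping sum then shows that the error of a coefficient equals a nonnegative combination of its conditional drifts, which proves the lower and upper drift theorems together. The proof is self-contained and uses no induction, waiting-time lemma or martingale theorem.
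\end{abstract}

\begin{IEEEkeywords}
evolutionary algorithms, fitness levels, hitting probability, drift analysis, last-exit decomposition
\end{IEEEkeywords}

\section{Introduction}
\label{sec:Introduction}
\IEEEPARstart{T}{he} number of generations that an evolutionary algorithm (EA) needs to find an optimum is called its hitting time. For an elitist EA, it is often estimated by dividing the states into fitness levels $(S_0,\ldots,S_K)$, where $S_0$ is the optimal set. Suppose that the probability of leaving $S_\ell$ in one generation lies between $q^{\min}_\ell$ and $q^{\max}_\ell$. Linear lower and upper bounds on the mean hitting time from $S_k$ then have the forms~\cite{he2025drift}
\begin{equation}
\label{equ:Linear}
\sum_{\ell=1}^{k}\frac{c_{k,\ell}}{q^{\max}_\ell}
\qquad\mbox{and}\qquad
\sum_{\ell=1}^{k}\frac{c_{k,\ell}}{q^{\min}_\ell},
\end{equation}
each with its own coefficients $c_{k,\ell}$.

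He, Chong and Yao~\cite{he2025estimation} find valid coefficients in two stages. Their time bounds \cite[Theorem 2]{he2025estimation} show that $c_{k,\ell}$ may be any lower, respectively upper, bound on the probability of hitting $S_\ell$ from $S_k$. Their main theorem, the drift theorem for hitting probability \cite[Theorem 3]{he2025estimation}, certifies such a bound by the sign of a conditional drift.

Both stages face the same obstacle. The EA may move inside a level before leaving it, and different states of a level have different transition probabilities. In \cite{he2025estimation}, this is handled by selecting an extremal state in each level, once for the time spent there and again for the hitting probability.

This paper aims to prove both theorems without analyzing the movement inside a level. To do so, we record the state from which each level is \emph{left}. Fix the initial state $X_k\in S_k$. Let $w(Y)$ be the probability that $Y$ is the last state visited in its level, $h(X_k,S_\ell)$ the hitting probability and $\tilde\Delta c$ the conditional drift. We show that
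\[
c_{k,\ell}-h(X_k,S_\ell)=\sum_{Y\in S_{\ell+1}\cup\cdots\cup S_k} w(Y)\,\tilde\Delta c(Y,S_\ell).
\]
Since $w\ge0$, both directions of the drift theorem can be read off this identity. The same weights give the time bounds. The complete argument consists of Lemma~\ref{lem:Exit} and the proofs of Theorems~\ref{the:Time} and~\ref{the:Drift}.

Section~\ref{sec:Work} discusses earlier work, and Section~\ref{sec:Preliminaries} fixes the notation. Section~\ref{sec:Time} proves the time bounds. Section~\ref{sec:Drift} proves the drift theorem and derives formulas for the coefficients. Section~\ref{sec:Comparison} compares the proof with earlier ones, and Section~\ref{sec:Conclusions} draws conclusions.

\section{Related Work}
\label{sec:Work}
The fitness level method is due to Wegener~\cite{wegener2003methods}. Sudholt~\cite{sudholt2013new} sharpened it with a constant coefficient. Doerr and K\"otzing~\cite{doerr2024lower} bounded the hitting time by visit probabilities. Their Theorems 8 and 9 already contain the time bounds considered here, with the shortest earlier proof known to us; see also \cite[Section 6]{kotzing2024theory}. That proof conditions on visiting a level and applies a waiting-time lemma, which is obtained from the additive drift theorem~\cite{he2001drift}. Waiting times can also be bounded through geometric tails, as in \cite[Lemma 3.4]{fackeldey2026closed}.

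He and Zhou~\cite{he2025drift} introduced the recursive conditions on $c_{k,\ell}$ and derived \eqref{equ:Linear} from them by drift analysis of the hitting time. He, Chong and Yao~\cite{he2025estimation} proved that these conditions bound the individual hitting probabilities, and adapted the result to partitions of a subset of the states in~\cite{he2023fast}. We know of no other published proof of their drift theorem. The case in which $c_{k,\ell}$ does not depend on $k$ is covered by \cite[Lemma 10]{doerr2024lower}. Its proof conditions on the state just before the step that reaches or passes $S_\ell$. This is the closest precursor of our argument, which treats all changes of level in that way.

The probabilistic ideas used below are classical. Writing an absorption time as a sum of expected numbers of visits belongs to the theory of the fundamental matrix~\cite{kemeny1960finite}, which He and Yao~\cite{he2003towards} applied to EAs. Expected numbers of transitions are treated in~\cite{ewald2008computing}. Equation~\eqref{equ:Hit} is a case of the last-exit decomposition of potential theory \cite[Section 4.6]{lawler2010random}. Equation~\eqref{equ:Identity} is a form of Dynkin's formula \cite[Section 11.3]{meyn2009markov}, and telescoping is familiar from proofs of additive drift~\cite{lengler2020drift}. The contribution of this paper is to observe that, for an elitist chain, these ideas reduce to one family of disjoint events, and that this family yields both theorems. None of the cited results is assumed in the proofs.

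\section{Preliminaries}
\label{sec:Preliminaries}
This section describes the model, mostly in the notation of~\cite{he2025estimation}.

\subsection{The Markov Chain and Its Fitness Levels}
An EA is modeled by a homogeneous Markov chain $(X^{[t]})_{t\ge0}$ on a finite set $S$. The probability of moving from a state $Y$ into a set $A$ in one step is $p(Y,A)$. A \emph{fitness level partition} $(S_0,\ldots,S_K)$ divides $S$ into nonempty sets in order of decreasing fitness, where $S_0$ is the optimal set. Two properties are assumed throughout.
\begin{enumerate}
\item \emph{Elitist}: the index of the level containing $X^{[t]}$ never increases.
\item \emph{Convergent}: from every state, the chain reaches $S_0$ almost surely.
\end{enumerate}
We write $[i,j]=\{i,\ldots,j\}$, and $S_I=\bigcup_{i\in I}S_i$ for an index set $I$.

\subsection{Transitions between Fitness Levels}
For $j\ge1$ and $Y\in S_j$, the probability of leaving the level in one step is
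\[
q(Y)=p(Y,S_{[0,j-1]}).
\]
Its minimum and maximum over $S_j$ are $q_j^{\min}$ and $q_j^{\max}$. Convergence implies $q_j^{\max}>0$. If $q(Y)>0$, the \emph{conditional transition probability} is
\[
r(Y,S_I)=\frac{p(Y,S_I)}{q(Y)},\qquad I\subseteq[0,j-1].
\]
Its minimum and maximum over $Y\in S_j$ are $r^{\min}_{S_j,S_I}$ and $r^{\max}_{S_j,S_I}$.

In \cite{he2025estimation}, $q(Y)$ is taken to be positive at every non-optimal state. This can fail on a plateau, and we do not require it. Every condition, sum or extremum that involves $r(Y,\cdot)$ is understood to range over the states with $q(Y)>0$.

\subsection{Hitting Time and Hitting Probability}
\begin{definition}
Let the chain start from $X_k\in S_k$, and let $\tau_\ell=\inf\{t\ge0: X^{[t]}\in S_\ell\}$. The \emph{mean hitting time} of the optimal set and the \emph{hitting probability} of $S_\ell$ are
\[
m(X_k,S_0)=\mathrm{E}[\tau_0],\qquad h(X_k,S_\ell)=\Pr(\tau_\ell<\infty).
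\]
The minimum and maximum of $h(X_k,S_\ell)$ over $X_k\in S_k$ are $h^{\min}_{S_k,S_\ell}$ and $h^{\max}_{S_k,S_\ell}$.
\end{definition}

\section{Estimate Hitting Time by Last Exits}
\label{sec:Time}
This section computes the probability of each way of leaving a level and deduces the time bounds.

\subsection{Exit Probabilities}
Fix the initial state $X_k\in S_k$, where $k\ge1$. For a non-optimal state $Y$, define
\[
g(Y)=\sum_{t\ge0}\Pr(X^{[t]}=Y),\qquad w(Y)=g(Y)\,q(Y).
\]
Thus $g(Y)$ is the expected number of generations spent at $Y$. We use the convention $\infty\cdot0=0$, so that $g$ need not be known to be finite. For $Y\in S_j$ and $i<j$, let $E(Y,i)$ be the event that the run contains a step from $Y$ into $S_i$.

\begin{lemma}
\label{lem:Exit}
For $0\le i<j\le k$,
\begin{align}
\Pr(E(Y,i))&=g(Y)\,p(Y,S_i)\qquad (Y\in S_j),\label{equ:Exit}\\
h(X_k,S_j)&=\sum_{Y\in S_j}w(Y).\label{equ:Hit}
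\end{align}
\end{lemma}

\begin{IEEEproof}
Fix $j$ and consider the events
\[
\{X^{[t]}=Y,\ X^{[t+1]}\in S_i\},\qquad t\ge0,\ Y\in S_j,\ i<j.
\]
Their probabilities are $\Pr(X^{[t]}=Y)\,p(Y,S_i)$. They are disjoint, because an elitist chain leaves $S_j$ at most once. Up to a null set, their union is the event that $S_j$ is hit, because a convergent chain that hits $S_j$ also leaves it. Summing over $t$ gives \eqref{equ:Exit}. Summing over $t$, $Y$ and $i$ gives \eqref{equ:Hit}.
\end{IEEEproof}

In words, $w(Y)$ is the probability that the run leaves a level from $Y$. When $q(Y)>0$, equation \eqref{equ:Exit} reads
\begin{equation}
\label{equ:Exit2}
\Pr(E(Y,i))=w(Y)\,r(Y,S_i).
\end{equation}
When $q(Y)=0$, both $\Pr(E(Y,i))$ and $w(Y)$ vanish.

\subsection{Lower and Upper Time Bounds}
The next theorem is \cite[Theorem 2]{he2025estimation}, with the intermediate bounds of \cite{doerr2024lower} included.

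\begin{theorem}
\label{the:Time}
Fix a fitness level partition $(S_0,\ldots,S_K)$, a level $k\ge1$ and a state $X_k\in S_k$.

(1) The mean hitting time satisfies
\[
m(X_k,S_0)\ge\sum_{\ell=1}^k\frac{h(X_k,S_\ell)}{q_\ell^{\max}}\ge\sum_{\ell=1}^k\frac{h^{\min}_{S_k,S_\ell}}{q_\ell^{\max}}.
\]

(2) Whenever the denominators are nonzero,
\[
m(X_k,S_0)\le\sum_{\ell=1}^k\frac{h(X_k,S_\ell)}{q_\ell^{\min}}\le\sum_{\ell=1}^k\frac{h^{\max}_{S_k,S_\ell}}{q_\ell^{\min}}.
\]
\end{theorem}

\begin{IEEEproof}
Let $g_\ell=\sum_{Y\in S_\ell}g(Y)$. Since $\tau_0$ counts the generations spent in $S_{[1,k]}$, we have $m(X_k,S_0)=g_1+\cdots+g_k$. By \eqref{equ:Hit},
\[
q_\ell^{\min}g_\ell\le h(X_k,S_\ell)\le q_\ell^{\max}g_\ell .
\]
Solving for $g_\ell$ and summing over $\ell$ gives both parts.
\end{IEEEproof}

\section{Drift Analysis of Hitting Probability by Last Exits}
\label{sec:Drift}
This section proves the main theorem and then recovers the formulas used to compute coefficients.

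\subsection{Drift Function}
\begin{definition}
A \emph{drift function} for the level $S_\ell$ assigns a real number $c_{j,\ell}$ to each level $S_j$, with $c_{\ell,\ell}=1$ and $c_{j,\ell}=0$ for $j<\ell$. Its \emph{conditional drift} at $Y\in S_j$, where $j>\ell$, is
\begin{align}
\tilde\Delta c(Y,S_\ell)&=c_{j,\ell}-\sum_{i=\ell}^{j-1}r(Y,S_i)\,c_{i,\ell}\nonumber\\
&=\sum_{i=0}^{j-1}r(Y,S_i)\,(c_{j,\ell}-c_{i,\ell}).\label{equ:Drift}
\end{align}
\end{definition}

The two expressions agree because $\sum_{i<j}r(Y,S_i)=1$. The definition is that of \cite{he2025estimation}, without the restriction $0\le c_{j,\ell}\le1$.

\subsection{Drift Conditions}
Parts (1) and (2) of the next theorem are \cite[Theorem 3]{he2025estimation}.

\begin{theorem}
\label{the:Drift}
Fix a fitness level partition $(S_0,\ldots,S_K)$, levels $1\le\ell<k\le K$ and a drift function for $S_\ell$. For every initial state $X_k\in S_k$,
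\begin{equation}
\label{equ:Identity}
c_{k,\ell}-h(X_k,S_\ell)=\sum_{Y\in S_{[\ell+1,k]}}w(Y)\,\tilde\Delta c(Y,S_\ell).
\end{equation}
In particular, the following statements hold.

(1) If $\tilde\Delta c(Y,S_\ell)\le0$ for all $Y\in S_{[\ell+1,k]}$, then $c_{j,\ell}\le h^{\min}_{S_j,S_\ell}$ for all $\ell<j\le k$.

(2) If $\tilde\Delta c(Y,S_\ell)\ge0$ for all $Y\in S_{[\ell+1,k]}$, then $c_{j,\ell}\ge h^{\max}_{S_j,S_\ell}$ for all $\ell<j\le k$.
\end{theorem}

\begin{IEEEproof}
Follow the value of the drift function until the run enters $S_{[0,\ell]}$, which happens almost surely. The initial value is $c_{k,\ell}$. The final value is $1$ if the run hits $S_\ell$, and $0$ if it skips $S_\ell$. In between, the value changes only when one of the levels $S_{\ell+1},\ldots,S_k$ is left, and each is left at most once. Adding up the changes gives
\[
c_{k,\ell}-\mathbf{1}_{\{\tau_\ell<\infty\}}
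=\sum_{j=\ell+1}^{k}\sum_{Y\in S_j}\sum_{i=0}^{j-1}\mathbf{1}_{E(Y,i)}\,(c_{j,\ell}-c_{i,\ell}).
\]
By \eqref{equ:Exit2} and \eqref{equ:Drift}, taking expectations in this finite sum gives \eqref{equ:Identity}. Since $w\ge0$, parts (1) and (2) follow by applying \eqref{equ:Identity}, with $j$ in place of $k$, to each initial state in $S_j$.
\end{IEEEproof}

This completes the proof of the main results. Inserting the coefficients of Theorem~\ref{the:Drift} into Theorem~\ref{the:Time} gives the linear bounds \eqref{equ:Linear}.

The identity also measures what the drift conditions lose. Under either condition, $c_{k,\ell}=h(X_k,S_\ell)$ exactly when the conditional drift vanishes at every $Y\in S_{[\ell+1,k]}$ that is reachable from $X_k$ and has $q(Y)>0$, since these are the states of positive weight. Moreover, the weights of one level add up to at most $1$. So if only $\tilde\Delta c(Y,S_\ell)\le\varepsilon_j$ is known on each $S_j$, where $\varepsilon_j\ge0$, we still get $h(X_k,S_\ell)\ge c_{k,\ell}-\sum_{j=\ell+1}^k\varepsilon_j$.

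\subsection{Alternative Calculation}
Coefficients can also be computed with the initial level fixed and the target level varying. In \cite[Theorem 4]{he2025estimation}, this is justified by comparison with a sum over all paths. Lemma~\ref{lem:Exit} gives it directly, for each initial level separately.

\begin{corollary}
\label{cor:Alternative}
Fix levels $1\le\ell<k\le K$ and real numbers $c_{k,\ell},\ldots,c_{k,k}$ with $c_{k,k}=1$.

(1) If $c_{k,j}\le\sum_{i=j+1}^k c_{k,i}\,r^{\min}_{S_i,S_j}$ for all $\ell\le j<k$, then $c_{k,\ell}\le h^{\min}_{S_k,S_\ell}$.

(2) If $c_{k,j}\ge\sum_{i=j+1}^k c_{k,i}\,r^{\max}_{S_i,S_j}$ for all $\ell\le j<k$, then $c_{k,\ell}\ge h^{\max}_{S_k,S_\ell}$.
\end{corollary}

\begin{IEEEproof}
Fix $X_k\in S_k$ and write $h_j=h(X_k,S_j)$. For $j<k$, the event that $S_j$ is hit is the disjoint union of the events $E(Y,j)$ with $Y\in S_{[j+1,k]}$. Hence $h_j=\sum_{Y\in S_{[j+1,k]}}w(Y)\,r(Y,S_j)$, and \eqref{equ:Hit} gives
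\[
\sum_{i=j+1}^k h_i\,r^{\min}_{S_i,S_j}\le h_j\le\sum_{i=j+1}^k h_i\,r^{\max}_{S_i,S_j}.
\]
Starting from $c_{k,k}=h_k=1$, downward induction on $j$ yields $c_{k,j}\le h_j$ in case (1) and $c_{k,j}\ge h_j$ in case (2).
\end{IEEEproof}

\subsection{Coefficients Using Paths}
Theorems 5 and 6 of \cite{he2025estimation} are the cases of Theorem~\ref{the:Drift} in which all coefficients lie between $0$ and $1$, and those off a given path equal $0$ or $1$, respectively. The explicit formulas \cite[Corollaries 2 and 3]{he2025estimation} are obtained below by taking $P$ to be the vertices of a path from $k$ to $\ell$, with $\ell$ removed.

\begin{corollary}
\label{cor:Paths}
Fix levels $1\le\ell<k\le K$ and a set $P\subseteq[\ell+1,k]$ containing $k$. For $j\in P$, let
\[
A_j=\{\ell\}\cup\{i\in P:i<j\},\qquad B_j=[\ell,j-1]\setminus P.
\]
Then every $X_k\in S_k$ satisfies
\[
\prod_{j\in P}r^{\min}_{S_j,S_{A_j}}\le h(X_k,S_\ell)\le\sum_{j\in P}r^{\max}_{S_j,S_{B_j}}.
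\]
\end{corollary}

\begin{IEEEproof}
For the lower bound, we use the drift function of \cite{he2025estimation}. Write $\alpha_j=r^{\min}_{S_j,S_{A_j}}$ and $\pi_j=\prod_{i\in P,\,i<j}\alpha_i$. Set $c_{j,\ell}=\alpha_j\pi_j$ for $j\in P$, and $c_{j,\ell}=0$ for the other $j>\ell$. Off $P$, the conditional drift is nonpositive because no coefficient is negative. For $j\in P$, every $i\in A_j$ has $c_{i,\ell}\ge\pi_j$, because all factors lie between $0$ and $1$. Thus for $Y\in S_j$,
\[
\sum_{i=\ell}^{j-1}r(Y,S_i)\,c_{i,\ell}\ge r(Y,S_{A_j})\,\pi_j\ge c_{j,\ell},
\]
and Theorem~\ref{the:Drift}(1) applies.

For the upper bound, set $c_{j,\ell}=0$ for $j\in P$, and $c_{j,\ell}=1$ for the other $j>\ell$. The conditional drift at $Y\in S_j$ is $-r(Y,S_{B_j})$ if $j\in P$, and is nonnegative otherwise. As $c_{k,\ell}=0$, identity \eqref{equ:Identity} gives
\[
h(X_k,S_\ell)\le\sum_{j\in P}\sum_{Y\in S_j}w(Y)\,r(Y,S_{B_j}).
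\]
By \eqref{equ:Hit}, the inner sum is at most $r^{\max}_{S_j,S_{B_j}}$.
\end{IEEEproof}

\section{Comparison of Proofs}
\label{sec:Comparison}
This section illustrates the obstacle that any proof must handle and lists the steps that have been removed.

\subsection{Movement inside a Level}
The numbers $r(Y,S_i)$ need not be the distribution of the next level for a run started at $Y$. For example, let $S_2=\{U,V\}$. Suppose that $U$ moves to $V$ or into $S_1$ with probability $1/2$ each, and that all other states move into $S_0$. Then $r(U,S_1)=1$, whereas $h(U,S_1)=1/2$. So the drift theorem cannot be proved by treating $r$ as a Markov chain on the levels.

By \eqref{equ:Exit2}, however, $r(Y,\cdot)$ is exactly the distribution of the next level given that the current level is left from $Y$. In the example, a run from $U$ has $w(U)=w(V)=1/2$. With $c=c_{2,1}$, identity \eqref{equ:Identity} becomes $c-\frac12=\frac12(c-1)+\frac12c$. In general, all movement inside the levels is absorbed into the weights $w$, which the proofs never have to evaluate.

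\subsection{Steps Removed}
Table~\ref{tab:Comparison} lists the ingredients of each proof. The earlier proofs of the time bounds restart the chain on its entry into a level and then solve a waiting-time problem. Equation \eqref{equ:Hit} replaces both steps, because it compares the time spent in a level directly with the probability of hitting it. The earlier proof of the drift theorem derives a recursive inequality for extremal hitting probabilities and propagates it by induction. Here the error is computed exactly, so there is nothing to propagate and the two directions share one proof.

\begin{table}[ht]
\caption{Ingredients of the proofs}
\label{tab:Comparison}
\centering
\begin{tabular}{lp{2.9cm}p{2.9cm}}
\toprule
Proof & Time bounds & Drift theorem\\
\midrule
\cite{he2025estimation} & Decomposition by entry state, first-step equation for exit times, extremal states & First-step equation for hitting probabilities, extremal states, induction\\
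\midrule
\cite{doerr2024lower} & Conditioning on a visit, waiting-time lemma, additive drift theorem & Only the case $c_{k,\ell}=c_\ell$ is treated\\
\midrule
This paper & Lemma~\ref{lem:Exit} & Lemma~\ref{lem:Exit}, one finite telescoping sum\\
\bottomrule
\end{tabular}
\end{table}

Parts (1) and (2) of Theorem~\ref{the:Drift} could also be deduced in the standard way from the optional stopping theorem, since the drift function, stopped on entering $S_{[0,\ell]}$, is a bounded submartingale or supermartingale. That route leaves a telescoping sum over time and a passage to the limit inside the quoted theorem, and the time bounds still need their own argument. Indexing the sum by exit states makes it finite, so linearity of expectation suffices.

\section{Conclusions}
\label{sec:Conclusions}
This paper has given a short, self-contained proof of the time bounds and the drift theorem for hitting probability in \cite{he2025estimation}. Both follow from the fact that an elitist, convergent chain leaves each non-optimal level it visits exactly once. The proof gives the exact error of a coefficient, and it allows arbitrary real coefficients and states from which no immediate improvement is possible. It does rely on elitism: if a level can be entered again, the sum in \eqref{equ:Hit} is the expected number of departures from that level, which may exceed the probability of hitting it.

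\end{document}
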